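# A Sharp Threshold for Inference in High Girth Models with Sparse Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate inference in a high girth Ising model is known to be accurate under correlation decay, which for degree $d$ requires interactions of order $1/d$. Such guarantees make no use of the evidence in the query. We ask what changes when the evidence is a random fraction $\delta$ of a sample from the model.

We show that any $\delta>0$ moves the limit to order $1/\sqrt d$, and we determine the constant, $s_*\approx0.7646$. Let the interactions be at most $s/\sqrt d$, with $d$ large. If $s<s_*$, a single local rule computes nearly all posterior marginals in every model of large girth, with arbitrary signs and bounded fields. The queries can also be answered after learning from logarithmically many samples. If $s>s_*$, every local rule fails for some $\delta>0$, already on antiferromagnets with a uniform field. The threshold lies strictly below the Kesten–Stigum bound $s=1$.

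## 1. Introduction

A graphical model is usually learned in order to answer queries, in which some variables are observed and others are to be predicted. Heinemann and Globerson (2014) gave a guarantee for this entire process. They learn a high girth Ising model and run loopy belief propagation (BP) on it. Their Theorem 6 bounds the error on average over evidence drawn from the true distribution. They assume correlation decay, and suggest that some restriction of this kind is needed.

For degree $d$ and interactions bounded by $\beta$, correlation decay is guaranteed when $(d-1)\tanh\beta<1$. Beyond this threshold, approximating the partition function is NP-hard (Sly and Sun, 2014). The difficulty is that the model may have many phases, and the parameters near a vertex do not say which phase matters.

Evidence drawn from the model, however, carries information about the phase. This raises a natural question: *can typical evidence replace correlation decay in high girth models?* The standard argument treats observed vertices only as obstacles to influence, and needs $(1-\delta)(d-1)\tanh\beta<1$. For $\beta$ of order $1/\sqrt d$, this means observing almost everything. We show that an arbitrarily small fraction suffices for $\beta$ up to $s_*/\sqrt d$, and that the constant $s_*$ cannot be improved.

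The closest earlier results concern particular measures or graph families. Montanari (2008) showed that revealing a few variables makes marginals on random factor graphs satisfy the BP equations. El Alaoui and Montanari (2021) showed that side information makes local estimation optimal on amenable graphs. Following Abbe et al. (2021), Yu and Polyanskiy (2022) proved that side information makes distant spins irrelevant in the symmetric broadcast model on a tree, at every temperature. Huang et al. (2026) relate this kind of decay to masked diffusion sampling on Erdős–Rényi graphs. In our setting the graph, signs and fields are all adversarial, so the limiting measure on the tree is not known in advance.

Spectral methods also reach the scale $1/\sqrt d$. Montanari and Ren (2026) prove that the free energy is local when the spectrum of the interaction matrix has width below one. On spectrally optimal graphs this gives $\beta<1/(4\sqrt{d-1})$. Koehler et al. (2022) allow large eigenvalues, at a cost exponential in their number. High girth does not bound that number, and we make no spectral assumption.

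## 2. Problem Formulation

We consider Ising models on a graph $G=(V,E)$ with $p$ vertices:

$$\mathbb P[X=x]=\frac{e^{\mathcal E(x)}}{Z},\qquad \mathcal E(x)=\sum_{ij\in E}J_{ij}x_ix_j+\sum_ih_ix_i,\qquad x\in\{-1,1\}^V.$$

Each vertex is observed independently with probability $\delta$. The evidence $Y$ has $Y_i=X_i$ at observed vertices and $Y_i=0$ elsewhere. We write $B_r(i)$ for the ball of radius $r$ around $i$.

**Definition 1.** *A local rule of radius $r$ is a function $f$ from rooted graphs of radius at most $r$, marked with $J,h,Y$, to $[-1,1]$. Its answer $f_i$ at vertex $i$ is its value on $B_r(i)$. Its error on a model is*

$$\mathrm{Err}_\delta(f)=\frac1p\sum_i\mathbb E\big(f_i-\mathbb E[X_i|Y]\big)^2=\frac1p\sum_i\Big[\mathbb E(X_i-f_i)^2-\mathbb E\big(X_i-\mathbb E[X_i|Y]\big)^2\Big].\tag{2.1}$$

A fixed number of rounds of BP, or of any other message passing scheme with a uniform initialization, is a local rule.

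## 3. Model Assumptions and Main Results

We use two assumptions.

**A1:** All degrees are at most $d$, and $|h_i|\le h_{\max}$ for all $i$.

**A2:** $\sum_jJ_{ij}^2\le s^2$ for all $i$, and $|J_{ij}|\le\kappa$ for all $ij\in E$.

To define the threshold, let $\psi(z)=\operatorname{artanh}(\sqrt z)/\sqrt z=\sum_{k\ge0}z^k/(2k+1)$. Let $s_*$ be the least $s>0$ such that $\psi(z)+s^2(1-z)\le2s$ for some $z\in[0,1)$. Explicitly,

$$s_*=\min_{0\le z<1}\frac{\psi(z)}{1+\sqrt{1-(1-z)\psi(z)}}\approx0.7646 .$$

This fraction equals $1$ at $z=0$, is below $0.77$ at $z=0.36$, and diverges as $z\to1$. Hence $s_*<1$, and the minimum is attained at an interior point $z_*$. At that point

$$\psi(z_*)+s_*^2(1-z_*)=2s_*,\qquad\psi'(z_*)=s_*^2.\tag{3.1}$$

**Theorem 1.** *For every $0<s<s_*$ there is $\kappa>0$ with the following property. For all $d$, $h_{\max}$, $\delta\in(0,1)$ and $\epsilon>0$, there are an integer $g$ and a local rule $f$ such that $\mathrm{Err}_\delta(f)\le\epsilon$ on every model of girth at least $g$ satisfying A1 and A2.*

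In particular, the theorem covers all models with $|J_{ij}|\le s/\sqrt d$ once $d\ge(s/\kappa)^2$. The rule does not depend on $p$, so it answers all $p$ queries in time $O(p)$.

**Theorem 2.** *For every $s>s_*$ there is $\epsilon>0$ such that for all large $d$ there are $\beta\in(0,s/\sqrt d]$, $h\in\mathbb R$ and $\delta>0$ with the following property. For all $r$ and $g$, there is a $d$-regular graph of girth at least $g$ on which the model $J_{ij}\equiv-\beta$, $h_i\equiv h$ has $\mathrm{Err}_\delta(f)\ge\epsilon$ for every rule $f$ of radius $r$.*

Section 4 gives two tools. Sections 5 and 6 prove the theorems, and Section 7 turns to learning.

## 4. The Bethe Functional

Let $S(a)$ be the entropy of a spin with mean $a$, so that $S'(a)=-\operatorname{artanh}a$. Let

$$\phi_J(a,b)=\max\big\{J\,\mathbb E[XX']-I(X;X')\big\},$$

where the maximum is over laws of two spins with means $a,b$. The maximizer is the two-spin Ising model with interaction $J$ and these means. For $m\in[-1,1]^V$, define the Bethe functional and its exact counterpart by

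$$\Phi(m)=\sum_i\big(S(m_i)+h_im_i\big)+\sum_{ij\in E}\phi_{J_{ij}}(m_i,m_j),\qquad\Lambda(m)=\max_{q:\ \mathbb E_qX=m}\big\{\mathbb E_q\mathcal E(X)+H(q)\big\}.$$

The first lemma is standard (see Welling and Teh, 2001).

**Lemma 1.** *(i) The correlation coefficient $\rho$ of the maximizer satisfies $|\rho|\le|J|$. (ii) For $|J|\le1$,*

$$\phi_J(a,b)=Jab+\tfrac12J^2(1-a^2)(1-b^2)+O(|J|^3),$$

*where the remainder is bounded in $C^2([-1,1]^2)$.*

*Proof.* Let $D=(1-a^2)(1-b^2)$ and $T=\tanh2J$, and note that $\sqrt D+|ab|\le1$. The odds ratio is $e^{4J}$, so the covariance $\gamma=\rho\sqrt D$ solves $2\gamma=T(D+2ab\gamma+\gamma^2)$. Hence $2|\rho|\le|T|(1+\rho^2)$, which gives $|\rho|\le\tanh|J|$. The relevant root is

$$\gamma=\frac{TD}{1-Tab+\sqrt{(1-Tab)^2-T^2D}}=JD+O(J^2).$$

It is smooth in $(J,a,b)\in[-1,1]^3$. Integrating $\partial_J\phi_J=ab+\gamma$ gives (ii). ∎

For attractive models the Bethe functional is a lower bound on $\log Z$ (Ruozzi, 2012). We need an approximate version for mixed signs. Its proof uses the Bethe Hessian (see Watanabe and Fukumizu, 2009).

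**Lemma 2.** *Suppose $\sum_jJ_{ij}^2\le s^2<1$ for all $i$, and the girth exceeds $2r+1$. Then $\Lambda(m)\ge\Phi(m)-p\epsilon_r$ for all $m$, where $\epsilon_r=s^{2r+2}/(1-s^2)$.*

*Proof.* The function $\Lambda$ is concave and upper semicontinuous on a cube, and is therefore continuous. Fix $\epsilon>\epsilon_r$, and let $m$ maximize $\Phi-\Lambda-\epsilon\sum_iS(m_i)$. This function vanishes at the corners of the cube, and $S\le1$. It thus suffices to show that $W=\{i:|m_i|<1\}$ is empty.

Suppose $o\in W$. Move $m$ in the direction $(x_i\sqrt{1-m_i^2})_{i\in W}$. By Legendre duality, the second derivative of $-\Lambda$ is $x^\top C^{-1}x$, where $C$ is the correlation matrix of the optimal $q$ on $W$. By Cauchy–Schwarz this is at least $x_o^2$. The same duality for two spins shows that the second derivative of $-\Phi$ is

$$\sum_{i\in W}x_i^2+\sum_{ij\in E(W)}\Big[\frac{(x_j-\rho_{ij}x_i)^2}{1-\rho_{ij}^2}-x_j^2\Big].\tag{4.1}$$

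Each bracket is symmetric in $i$ and $j$.

The ball of radius $r$ around $o$ in $G[W]$ induces a tree. For $k$ in this ball, let $x_k$ be the product of the $\rho_{ij}$ along the path from $o$ to $k$. Let $x_k=0$ elsewhere. In (4.1), each edge of the ball cancels the vertex term of its farther endpoint. By Lemma 1(i), the edges leaving the ball contribute at most $\epsilon_r$. So (4.1) is at most $1+\epsilon_r$. The maximized function then has second derivative at least $-(1+\epsilon_r)+1+\epsilon>0$, a contradiction. ∎

## 5. Analysis Below the Threshold

We compare two predictors. One, $u$, uses only the parameters and the evidence. The other, $m$, also knows the phase. We show that $u$ has the larger Bethe value, by an amount proportional to $\|m-u\|^2$. We then show that this advantage is at most an integral of $\|m-u\|^2$ over higher evidence densities. Together these facts force $m=u$.

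### 5.1. Local Limits

Root a finite model at a uniform vertex $o$, and mark it with $J$, $h$ and a sample $X$. Let $\mathcal L$ be the set of local weak limits along sequences of models that satisfy A1 and A2 and whose girth tends to infinity. Its elements are laws of marked rooted trees $(T,o)$. The set $\mathcal L$ is compact because degrees and marks are bounded. It is convex because we may take disjoint unions.

Fix an element of $\mathcal L$. Two properties pass to the limit. First, the law of finitely many spins given all the others is given by the Ising formula. Second, the *mass transport principle* holds: $\mathbb E\sum_jF(o,j)=\mathbb E\sum_jF(j,o)$ for every nonnegative function $F$ of a marked tree with two distinguished vertices. It remains valid after adding IID marks (Aldous and Lyons, 2007).

Give each vertex a uniform time $U_i\in[0,1]$ and a uniform label, all independent. The labels serve only to name the vertices. Let $O_t=\{i:U_i\le t\}$, and let $Y^t$ be the corresponding evidence. Let $\mathcal F_t$ be generated by the labeled rooted tree, by $J,h$, and by $(U_i,X_i)_{i\in O_t}$. Define

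$$\mathcal G_t=\bigcap_R\sigma\big(\mathcal F_t,\ X_k:\operatorname{dist}(o,k)\ge R\big),\qquad u_i^t=\mathbb E[X_i|\mathcal F_t],\qquad m_i^t=\mathbb E[X_i|\mathcal G_t].$$

The labels and the revealed times are independent noise. So $u_o^t$ is a function of $(T,o,J,h,Y^t)$, and is an $L^2$ limit of continuous local rules.

A *vertex function* $\xi$ is a function of the marked rooted tree, and $\xi_i$ is its value when the root is moved to $i$. By mass transport, $u^t$ and $m^t$ are vertex functions. Square integrable vertex functions form a separable Hilbert space, with $\langle\xi,\xi'\rangle=\mathbb E\,\xi_o\xi'_o$. We set

$$\Delta(t)=\|m^t-u^t\|^2,\qquad\bar\Phi(\xi)=\mathbb E\Big[S(\xi_o)+h_o\xi_o+\tfrac12\sum_{j\sim o}\phi_{J_{oj}}(\xi_o,\xi_j)\Big].$$

Let $\nu^t$ be the law of $X$ given $\mathcal G_t$. By reverse martingale convergence, it is a limit of Ising models on finite trees. Its marginal on a finite subtree is therefore an Ising model with interactions $J$ and fields in $[-\infty,\infty]$. This remains true after conditioning on any of the spins in the subtree.

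In such a model correlations multiply along paths. The mutual information of two spins is at most their squared correlation. Lemma 1(i) therefore gives, for every finite set $A$,

$$I_{\nu^t}(X_i;X_k|X_A)\le\Gamma_{ik}:=\prod_{e\in\mathrm{path}(i,k)}J_e^2,\qquad\sum_{k:\operatorname{dist}(i,k)=R}\Gamma_{ik}\le s^{2R}.\tag{5.1}$$

### 5.2. Evidence Removes Outlying Eigenvalues

A *local matrix* is a bounded symmetric matrix $(A_{ij})$ that is determined by the unrooted marked tree and is supported on the diagonal and the edges. It acts on $\ell^2(T)$. By mass transport it also acts as a self-adjoint operator on vertex functions. The two spectra may be very different. For example, the adjacency matrix of the $d$-regular tree has norm $2\sqrt{d-1}$ in the first case and $d$ in the second. The next lemma says that whatever the evidence leaves undetermined obeys the $\ell^2$ bound.

Call $t\in(0,1)$ *regular* if $\bigcap_{t'>t}\mathcal F_{t'}=\mathcal F_t$ up to null sets. By separability, all but countably many $t$ are regular.

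**Lemma 3.** *Let $t$ be regular, and let $A$ be an $\mathcal F_t$-measurable local matrix that is positive semidefinite on $\ell^2(T)$. Let $\xi$ be a square integrable, $\sigma(\mathcal F_t,X)$-measurable vertex function with $\mathbb E[\xi|\mathcal F_t]=0$. Then $\langle\xi,A\xi\rangle\ge0$.*

*Proof.* Rescale $A$ so that $Q=I-A$ has norm at most $1$ on $\ell^2(T)$. Let $P_t$ denote conditional expectation given $\mathcal F_t$. By density, we may assume that $\xi=\chi-P_t\chi$, where

$$\chi_i=\sum_{W\subseteq B_R(i)\setminus O_t}a_{i,W}\prod_{k\in W}X_k$$

and the coefficients are bounded and $\mathcal F_t$-measurable.

Fix $t'>t$ and let $q=(t'-t)/(1-t)$. Define $\hat\chi$ by multiplying each term of $\chi$ by $q^{-|W|}\mathbf 1\{W\subseteq O_{t'}\}$. Then $\hat\chi$ is $\mathcal F_{t'}$-measurable. Given $\mathcal F_t$ and $X$, the errors $\chi_i-\hat\chi_i$ are bounded and centered, and errors at distance more than $2R$ are independent. So for a constant $C$ that does not depend on $k$,

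$$\|Q^k(\chi-\hat\chi)\|^2\le C\,\mathbb E\sum_i(Q^k)_{oi}^2\le C.$$

The operator $Q$ is self-adjoint and preserves $\mathcal F_{t'}$-measurability, so it commutes with $P_{t'}$. Hence $\xi'=\chi-P_{t'}\chi$ satisfies $Q^k\xi'=(I-P_{t'})Q^k(\chi-\hat\chi)$, which is bounded in $k$. The spectral measure of $\xi'$ under $Q$ is therefore supported in $[-1,1]$, and $\langle\xi',A\xi'\rangle\ge0$. Now let $t'\downarrow t$. ∎

We apply the lemma through the following inequality. If $A$ is symmetric and supported on the edges of a tree, and all $b_i$ are positive, then

$$\sum_{i,j}A_{ij}x_ix_j\le\sum_ix_i^2\Big(\frac1{b_i}+\sum_jA_{ij}^2b_j\Big).\tag{5.2}$$

To see this, root the tree and sum $2A_{ij}x_ix_j\le x_j^2/b_j+A_{ij}^2b_jx_i^2$ over parents $i$ and their children $j$.

### 5.3. A Hidden Phase Lowers the Bethe Value

The constant $s_*$ enters in the next lemma.

**Lemma 4.** *If $s<s_*$ and $\kappa=\kappa(s)$ is small enough, there is $c>0$ such that $\bar\Phi(u^t)-\bar\Phi(m^t)\ge c\,\Delta(t)$ for every regular $t$.*

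*Proof.* Let $\zeta=1/s_*-1+z_*>0$. We first show that

$$k(z):=\psi(z)-\frac1{1+\zeta-z}-\zeta s_*^2\ge0\qquad\text{on }[0,1).\tag{5.3}$$

By (3.1), $k(z_*)=k'(z_*)=0$. The sign of $k'$ is that of $1+\zeta-z-\psi'(z)^{-1/2}$. It suffices to show that this expression increases, that is, that $\psi''>2(\psi')^{3/2}$. Write $\psi=\int_0^1y\,dx$ with $y=1/(1-zx^2)$. Since $y$ increases with $x$, stochastic domination and Jensen's inequality give

$$\tfrac52\psi''=\int_0^15x^4y^3\,dx\ge\int_0^13x^2y^3\,dx\ge\Big(\int_0^13x^2y^2\,dx\Big)^{3/2}=(3\psi')^{3/2}.$$

As $3^{3/2}>5$, this proves (5.3).

Now drop the index $t$, and define

$$w=m-u,\quad v=\mathbb E[w^2|\mathcal F],\quad z=u^2+v/2,\quad b=1+\zeta-z,\quad K_{ij}=J_{ij}^2.$$

We expand $2(\bar\Phi(u)-\bar\Phi(m))$ using Lemma 1(ii). The field terms cancel, and four contributions remain.

*Entropy.* We have $2S(a)=2\log2-\int_0^{a^2}\psi$, and $\psi$ is increasing and convex. Two uses of Jensen's inequality give

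$$2\,\mathbb E[S(u_o)-S(m_o)]\ge\mathbb E\int_{u_o^2}^{u_o^2+v_o}\psi\ge\mathbb E[v_o\psi(z_o)].$$

Observed vertices have $v_o=0$ and contribute zero.

*First order in $J$.* This contribution is $-\langle w,Jw\rangle$. By (5.2), Lemma 3 and A2,

$$\langle w,Jw\rangle\le\langle v,1/b+Kb\rangle\le\langle v,1/b\rangle+\langle v,K(1-z)\rangle+\zeta s^2\Delta.$$

*Second order in $J$.* Let $\chi=m^2-\mathbb E[m^2|\mathcal F]$, so that $\|\chi\|\le\|m^2-u^2\|\le2\|w\|$. The contribution is

$$\tfrac12\langle1-u^2,K(1-u^2)\rangle-\tfrac12\langle1-m^2,K(1-m^2)\rangle=\langle v,K(1-z)\rangle-\tfrac12\langle\chi,K\chi\rangle.$$

Apply (5.2) to $K$ with constant weights $1/(\kappa s)$. Lemma 3 then gives $\langle\chi,K\chi\rangle\le2\kappa s\|\chi\|^2\le8\kappa s\Delta$.

*Remainder.* Expand it around $(u_o,u_j)$. The linear terms have conditional mean zero. The rest is $O(\mathbb E\sum_j|J_{oj}|^3(w_o^2+w_j^2))$, which is $O(\kappa\Delta)$ by mass transport.

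The two terms $\langle v,K(1-z)\rangle$ cancel. By (5.3), for an absolute constant $C$,

$$2\big(\bar\Phi(u)-\bar\Phi(m)\big)\ge\mathbb E\big[v_o\big(\psi(z_o)-1/b_o-\zeta s^2\big)\big]-C\kappa\Delta\ge\big(\zeta(s_*^2-s^2)-C\kappa\big)\Delta.\qquad∎$$

### 5.4. The Entropy of the Phase

A phase with a low Bethe value could still matter if there were very many such phases. We control this by revealing the spins in random order. The method comes from the area theorem of coding theory (Méasson et al., 2008) and from percolative entropy (Austin and Podder, 2018).

**Lemma 5.** *For every $t\in(0,1)$,*

$$\bar\Phi(u^t)-\bar\Phi(m^t)\le\int_t^1\mathbb E\big[S(u_o^\tau)-S(m_o^\tau)\big]\frac{d\tau}{1-\tau}.$$

*Proof.* Let $\bar{\mathcal E}=\mathbb E[h_oX_o+\frac12\sum_jJ_{oj}X_oX_j]$.

*Upper bound on $\bar\Phi(u^t)$.* Take finite models converging to our limit. Let $\tilde u$ be a continuous local rule based on $Y^t$ that equals $X_i$ on $O_t$. Any law with means $\tilde u$ agrees with the evidence. The Gibbs variational principle for the posterior, followed by the chain rule in the order of the times, gives

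$$\mathbb E\Lambda(\tilde u)\le\mathbb E\mathcal E(X)+H(X|Y^t)=\mathbb E\mathcal E(X)+\int_t^1\sum_iH(X_i|Y^\tau)\frac{d\tau}{1-\tau}.$$

Conditional entropy is at most the log loss of any continuous local predictor. Hence $\limsup\frac1p\sum_iH(X_i|Y^\tau)\le\mathbb ES(u_o^\tau)$. Also $H(X_i|Y^\tau)\le(1-\tau)\log2$, so the reverse Fatou lemma applies. Use Lemma 2, pass to the limit, and let $\tilde u\to u^t$. We obtain

$$\bar\Phi(u^t)\le\bar{\mathcal E}+\int_t^1\mathbb ES(u_o^\tau)\frac{d\tau}{1-\tau}.\tag{5.4}$$

*Lower bound on $\bar\Phi(m^t)$.* From here on, $H$ and $I$ are computed under $\nu^t$, with the times fixed. The edge marginals of $\nu^t$ are the maximizers in the definition of $\phi$. Therefore

$$\bar\Phi(m^t)=\bar{\mathcal E}+\mathbb E\Big[H(X_o)-\tfrac12\sum_{j\sim o}I(X_o;X_j)\Big].\tag{5.5}$$

For a set $A$, let $H_k(A)$ be the entropy of $X_k$ given the spins in $A$ whose times are less than $U_k$. For $i\sim j$, let $T_{ij}$ be the component of $j$ after the edge $ij$ is deleted. For a finite subtree $B$ containing $i$ and $j$, define

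$$F_B(i,j)=\sum_{k\in T_{ij}\cap B}\big[H_k(T_{ij}\cap B)-H_k(B)\big].$$

Let $B$ contain $o$ and its neighbors. The chain rule and the Markov property give

$$F_B(o,j)+F_B(j,o)=I(X_o;X_j),\qquad\sum_{j\sim o}F_B(o,j)=\sum_{j\sim o}I(X_o;X_j)-H(X_o)+H_o(B).$$

The vertex $i$ separates $T_{ij}$ from the rest of the tree. So by (5.1), the $k$th summand of $F_B(i,j)$ lies in $[0,\Gamma_{ik}]$. These bounds are summable, and each summand converges as $B\uparrow T$. Both identities therefore hold for the limit $F$, which does not depend on the root.

Mass transport and the first identity give $\mathbb E\sum_jF(o,j)=\frac12\mathbb E\sum_jI(X_o;X_j)$. By the second identity, the expectation in (5.5) equals $\mathbb EH_o(T)$. Integrating over $U_o=\tau$ gives

$$\mathbb EH_o(T)=\int_t^1\mathbb ES\big(\mathbb E[X_o|\mathcal G_t\vee\mathcal F_\tau]\big)\frac{d\tau}{1-\tau}\ge\int_t^1\mathbb ES(m_o^\tau)\frac{d\tau}{1-\tau},$$

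where we used $\mathcal G_t\vee\mathcal F_\tau\subseteq\mathcal G_\tau$. Subtracting (5.5) from (5.4) proves the lemma. ∎

### 5.5. Proof of Theorem 1

*Step 1: $\Delta$ vanishes almost everywhere.* At unobserved vertices, $|u_i^t|$ and $|m_i^t|$ are at most $\tanh(h_{\max}+d\kappa)<1$. Hence $\mathbb E[S(u_o^t)-S(m_o^t)]\le C\Delta(t)$. For $t>t_0=1-1/d$, the unobserved clusters are finite, so $\Delta(t)=0$. Lemmas 4 and 5 now give

$$\Delta(t)\le C'\int_t^{t_0}\Delta(\tau)\,d\tau$$

for almost every $t<t_0$. By Gronwall's inequality, $\Delta=0$ almost everywhere.

*Step 2: $\Delta(\delta)=0$.* Choose $t<\delta$ with $\Delta(t)=0$. The measure $\nu^t$ is determined by $J$ and its means, so it is $\mathcal F_t$-measurable. Let $m_o^{\delta,R}$ be the mean of $X_o$ given $\mathcal F_\delta$ and the spins at distance $R$ from $o$. It converges to $m_o^\delta$ as $R\to\infty$.

Let $A=O_\delta\cap B_R(o)$. By the chain rule and (5.1), the $\nu^t$-information between $X_o$ and the spins at distance $R$, given $X_A$, is at most $s^{2R}$. By Pinsker's inequality,

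$$\mathbb E\big(m_o^{\delta,R}-\mathbb E_{\nu^t}[X_o|X_A]\big)^2\le2s^{2R}.$$

The subtracted term is $\mathcal F_\delta$-measurable. Hence so is $m_o^\delta$, which means that $\Delta(\delta)=0$.

*Step 3: one rule for all models.* For a continuous local rule $f$ and $\mu\in\mathcal L$, let

$$L_R(f,\mu)=\mathbb E_\mu(X_o-f_o)^2-\mathbb E_\mu(X_o-m_o^{\delta,R})^2.$$

The quantity $m_o^{\delta,R}$ is a fixed continuous function of the marked ball. So $L_R$ is continuous and affine in $\mu$. It is convex in $f$ and decreases with $R$. Its limit $L$ is thus upper semicontinuous and affine in $\mu$, and convex in $f$. By Step 2, $\inf_fL(f,\mu)=0$ for every $\mu$.

Since $\mathcal L$ is compact and convex, the minimax theorem (Fan, 1953) gives $\inf_f\max_\mu L=\max_\mu\inf_fL=0$. Choose $f$ with $L(f,\cdot)<\epsilon$ on $\mathcal L$. By compactness, $L_R(f,\cdot)<\epsilon$ on $\mathcal L$ for some $R$.

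On a finite model $\mathrm{Err}_\delta(f)\le L_R$, because extra conditioning lowers the mean squared error. If $f$ had error above $\epsilon$ on models of unbounded girth, a subsequential limit would have $L_R\ge\epsilon$. This is a contradiction. ∎

## 6. Failure Above the Threshold

We plant a coloring that determines the dominant phase, and that sparse evidence does not reveal locally. We borrow the idea of planting a partition whose eigenvalues lie inside the spectrum of the tree (Bandeira et al., 2021; Kunisky and Yu, 2024). As in those works, the neighbor counts need some noise. We choose noise that leaves the Bethe optimum exactly unchanged, which lets us identify the Gibbs measure.

### 6.1. The Planted Phase

There are three colors, with frequencies $\pi_a$. Let $N$ be a positive integer matrix with row sums $d$ and with $\pi_aN_{ab}=\pi_bN_{ba}$. We equip $\mathbb R^3$ with the inner product weighted by $\pi$. Write $\phi=\phi_{-\beta}$, and define

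$$\Psi(m)=\sum_a\pi_a\big(S(m_a)+hm_a\big)+\tfrac12\sum_{a,b}\pi_aN_{ab}\,\phi(m_a,m_b).$$

**Lemma 6.** *Let $s>s_*$. There are a rational $\pi$, a number $\epsilon>0$ and an integer vector $e$ with $\sum_be_b=0$ such that the following holds for all large $d$. There are $0<\beta<\min(s,1)/\sqrt d$, $h$ and $N$, with $N_{1b}\ge|e_b|$, for which:*

*(a) Some $m^*\in(-1,1)^3$ with $\operatorname{Var}_\pi(m^*)\ge2\epsilon$ and some $c>0$ satisfy $\Psi(m)\le\Psi(m^*)-c\|m-m^*\|^2$ for all $m$.*

*(b) $\sum_be_b\,\partial_1\phi(m_1^*,m_b^*)=0$.*

*(c) Every eigenvector $\xi\perp\mathbf 1$ of $N$ has an eigenvalue of modulus below $2\sqrt{d-1}$, and satisfies $\sum_be_b\xi_b\ne0$.*

*Proof. Step 1: the problem at infinite degree.* Fix $\sigma\in(s_*,\min(s,1))$, and let $u=\sqrt{z_*}$. By (3.1), there is $\lambda\in(0,2)$ with $\psi(u^2)+\sigma^2(1-u^2)<\lambda\sigma$. Let $\pi=(1-2\alpha,\alpha,\alpha)$, where $\alpha<1/4$ is small and rational. For a self-adjoint operator $M$ on the plane $\mathbf 1^\perp$, and for $w\perp\mathbf 1$ with $m=u\mathbf 1+w\in[-1,1]^3$, define

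$$F(w)=\sum_a\pi_aS(m_a)+\frac\sigma2\langle w,Mw\rangle+\frac{\sigma^2}4q^2,\qquad q=1-\|m\|^2.$$

Take $M=\lambda I$, $w_2=-2u$ and $w_1=w_3=2u\alpha/(1-\alpha)$. Then

$$F(w)-F(0)=2u^2\alpha\big[\lambda\sigma-\psi(u^2)-\sigma^2(1-u^2)\big]+O(\alpha^2)>0.$$

So for $M$ near $\lambda I$, all maximizers are nonzero. They are interior, since $S'$ is infinite at $\pm1$. Write $[\,\cdot\,]$ for projection onto $\mathbf 1^\perp$. The critical points solve

$$y:=[\operatorname{artanh}m]=\sigma Mw-\sigma^2qw.\tag{6.1}$$

*Step 2: a generic choice of $M$.* The map $(w,M)\mapsto\nabla F$ is a submersion where $w\ne0$. By Sard's theorem, for almost every $M$ all nonzero critical points are nondegenerate. Also, $\max F$ is convex in $M$, and is therefore differentiable almost everywhere. At a point of differentiability, all maximizers have the same $w\otimes w$.

The points $w$ and $-w$ cannot both solve (6.1). If they did, $\operatorname{artanh}(u+w_a)+\operatorname{artanh}(u-w_a)$ would not depend on $a$. This quantity increases strictly with $|w_a|$, so all the $|w_a|$ would be equal. That is impossible for nonzero $w\perp\mathbf 1$, since $\pi_1>1/2$.

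We thus obtain an open set of pairs $(M,\sigma)$, with $\|M\|<2$, on which the maximizer $w$ is unique, nondegenerate and smooth. On this set the map $M\mapsto w$ is a submersion.

Consider the following two determinants in the plane $\mathbf 1^\perp$:

$$D_1=\det(y,w),\qquad D_2=\det\Big(y+2\sigma^2\|w\|^2w-\Big[\frac w{1-m^2}\Big],\ y-\sigma^2qw\Big).$$

They are analytic in $w$ and do not involve $M$. Let $m_2\to1$ while $m_1,m_3$ tend to distinct interior values. Then $D_1$ diverges like $\operatorname{artanh}m_2$. The determinant $D_2$ diverges like $1/(1-m_2^2)$, because its leading coefficient is a nonzero multiple of

$$\operatorname{artanh}m_1-\operatorname{artanh}m_3-\sigma^2q(m_1-m_3),$$

and $\sigma^2q<1$. So neither determinant vanishes identically, and we may perturb $M$ to make both nonzero at the maximizer.

By (6.1), $D_1\ne0$ means that $w$ is not an eigenvector of $M$. It also implies that the coordinates of $w$ are distinct. Differentiating (6.1) shows that the two columns of $D_2$ are $(\nabla^2F)w$ and $-\sigma(\nabla^2F)\partial_\sigma w$. So $D_2\ne0$ means that the direction of $w$ changes with $\sigma$.

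Fix this $M$, and let $\sigma$ range over a small compact interval $\mathcal I\subset(s_*,\min(s,1))$ on which these properties persist. Choose a rational $k/l$ in the interior of the range of $(w_2-w_1)/(w_3-w_1)$ over $\mathcal I$. Put $e=(k-l,\,l,\,-k)$.

*Step 3: finite degree.* Extend $M$ by $M\mathbf 1=0$. Choose $N_{ab}=d\pi_b-\sqrt d\,M_{ab}+O(1)$ as follows. For $a\ne b$, round the symmetric quantity $d-\sqrt dM_{ab}/\pi_b$ to a multiple of the common denominator of $\pi$, and multiply by $\pi_b$. The row sums then determine the diagonal.

Let $\beta=\sigma/\sqrt d$, $h=\sigma u\sqrt d$ and $\bar m=\sum_a\pi_am_a$. By Lemma 1(ii), up to an additive constant,

$$\Psi(m)=-\frac{\sigma\sqrt d}2(\bar m-u)^2+\sum_a\pi_aS(m_a)+\frac\sigma2\langle m,Mm\rangle+\frac{\sigma^2}4(1-\|m\|^2)^2+O(d^{-1/2}),$$

with the error bounded in $C^2$. Uniformly over $\mathcal I$, the maximizers converge to $u\mathbf 1+w(\sigma)$. For large $d$, the Hessian is negative definite on a fixed neighborhood of that point. So the maximizer $m^*(\sigma)$ is unique and continuous in $\sigma$. It satisfies (a) with $\epsilon=\frac14\min_{\mathcal I}\|w\|^2$.

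Since $\partial_1\phi(a,b)=-\beta b+O(\beta^2)$, we have uniformly over $\mathcal I$

$$\frac{\partial_1\phi(m_1^*,m_2^*)-\partial_1\phi(m_1^*,m_1^*)}{\partial_1\phi(m_1^*,m_3^*)-\partial_1\phi(m_1^*,m_1^*)}\longrightarrow\frac{w_2-w_1}{w_3-w_1}.$$

For large $d$, the intermediate value theorem gives a $\sigma\in\mathcal I$ at which the left side equals $k/l$. This is (b).

Finally, $-N/\sqrt d\to M$ on $\mathbf 1^\perp$, and $\|M\|<2$. The line $\{\xi\perp\mathbf 1:\sum_be_b\xi_b=0\}$ is spanned by some $w(\sigma')$ with $\sigma'\in\mathcal I$, so it is not invariant under $M$. This gives (c) for large $d$. ∎

### 6.2. The Phase Is Hidden

The *profile* of a vertex is the vector $(n_1,n_2,n_3)$ counting its neighbors of each color. Vertices of color $a=2,3$ have as their profile the row $N_a$. Vertices of color $1$ have profile $N_1$, $N_1+e$ or $N_1-e$, with probabilities $1-2\eta$, $\eta$ and $\eta$. There are thus five classes of vertices.

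Define a process on the $d$-regular tree. The root draws a color from $\pi$, and then a profile. A vertex whose parent has color $a$ draws its profile with probabilities biased by $n_a$. The colors that remain in a profile are assigned to the children in uniformly random order. Given the colors $c_i$, the spins form the Markov chain whose edge marginals are the maximizers for $\phi(m^*_{c_i},m^*_{c_j})$.

The next lemma adapts robust non-reconstruction (Janson and Mossel, 2004) to dependent siblings.

**Lemma 7.** *For every small enough $\eta>0$ there is $C$ such that $\operatorname{Var}\big(\mathbb E[X_o|Y_{B_r(o)}]\big)\le C\delta$ for all $r$ and all small $\delta$.*

*Proof.* Give a vertex $j$ with parent $i$ the state $\omega_j=(c_i,c_j,X_j)$. Given $\omega_j$, the subtree of $j$ is independent of the rest. The states have the stationary law $\varpi(a,b,x)=\pi_aN_{ab}(1+xm_b^*)/(2d)>0$. Let $\mathsf P$ be the transition operator from a vertex to a child.

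*Step 1: on centered functions, $\mathsf P$ has spectral radius below $(d-1)^{-1/2}$.* Functions of the form $y(a,b)(x-m_b^*)/\sqrt{1-m_b^{*2}}$ form an invariant subspace. By Lemma 1(i), $\mathsf P$ multiplies $\max|y|$ by at most $\beta<d^{-1/2}$. It remains to treat centered functions $y(a,b)$ of the colors alone.

Use the inner product with weights $\pi_aN_{ab}$. Define the self-adjoint operators

$$(\mathsf Fy)(a,b)=y(b,a),\qquad(\Pi y)(a,b)=\frac1d\sum_cN_{ac}\,y(a,c),\qquad(\mathsf Ry)(a,b)=\mathbf 1_{a=1}\frac{2\eta e_b}{N_{1b}}\sum_ce_c\,y(1,c).$$

Averaging over the biased profile gives $(d-1)\mathsf P=\mathsf{FC}$, where $\mathsf C=d\Pi-I+\mathsf R$. Here $\Pi$ is a projection and $\mathsf R\Pi=0$. For small $\eta$ we have $0\preceq\mathsf R\preceq I-\Pi$.

First let $\eta=0$. Suppose $\mathsf{FC}y=\mu y$, with $y\neq 0$ centered and $\mu\ne\pm1$. Put $\xi_a=\sum_cN_{ac}y(a,c)$, so that $\xi\perp\mathbf 1$. The eigenvalue equation reads $\mu y(a,b)=\xi_b-y(b,a)$. It implies

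$$(\mu^2-1)\,y(a,b)=\mu\xi_b-\xi_a,\qquad\mu N\xi=(\mu^2+d-1)\xi.$$

By Lemma 6(c), $\mu$ is not real, and $\sum_ce_cy(1,c)\ne0$.

For small $\eta>0$, each eigenvalue $\mu$ is therefore either close to $\pm1$ or not real. Consider the second case, and let $y$ be a unit eigenvector. Then $\mathsf Cy=\mu\mathsf Fy$. Both $\langle y,\mathsf Cy\rangle$ and $\langle y,\mathsf Fy\rangle$ are real, so $\langle y,\mathsf Cy\rangle=0$.

Write $\mathsf C=(d-1)\Pi-\mathsf W$, where $\mathsf W=I-\Pi-\mathsf R$, and let $x=\|\Pi y\|^2$. Then $(d-1)x=\langle y,\mathsf Wy\rangle=1-x-\langle y,\mathsf Ry\rangle$. Since $0\preceq\mathsf W\preceq I$,

$$|\mu|^2=(d-1)^2x+\|\mathsf Wy\|^2\le d(d-1)x=(d-1)\big(1-\langle y,\mathsf Ry\rangle\big).$$

If $\langle y,\mathsf Ry\rangle=0$, then $y$ is also an eigenvector for $\eta=0$, and $\sum_ce_cy(1,c)=0$. We have excluded this. Hence $|\mu|^2<d-1$, as claimed. Fix a Euclidean norm $|\cdot|$ on centered functions for which $\varrho:=(d-1)\|\mathsf P\|^2<1$.

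*Step 2: the posterior recursion.* Let $(1+\ell)\varpi$ be the posterior of $\omega_j$ given the evidence in the first $r$ levels of the subtree of $j$. The function $\ell$ is bounded and centered. Put $x_r=\mathbb E|\ell|^2$, so that $x_0=0$.

Let $\ell_1,\dots,\ell_{d-1}$ be these functions for the children of $j$, and let $D=\sum_{k\ne l}|\ell_k||\ell_l|$. Let $\mathbb E_0$ refer to the law under which the evidence in the children's subtrees is independent, with the correct marginals. Under this law the $\ell_k$ are independent with mean zero. Relative to it, the density of the evidence given $\omega_j$ is

$$L=\mathbb E\Big[\prod_k\big(1+\ell_k(\omega_k)\big)\,\Big|\,\omega_j\Big]=1+\sum_k\mathsf P\ell_k+O(D).$$

The unconditional density is $\bar L=1+O(D)$. Before $Y_j$ is used, the posterior at $j$ satisfies $\bar L\ell=L-\bar L$. Since $\ell$ is bounded, this gives $\ell=\sum_k\mathsf P\ell_k+O(D)$. Hence

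$$\mathbb E|\ell|^2=\mathbb E_0\big[\bar L|\ell|^2\big]=\mathbb E_0\Big|\sum_k\mathsf P\ell_k\Big|^2+O\Big(\mathbb E_0\Big[D\sum_k|\ell_k|\Big]\Big)\le\varrho x_r+Cx_r^{3/2}.$$

The vertex $j$ itself is observed with probability $\delta$. Therefore $x_{r+1}\le\varrho x_r+Cx_r^{3/2}+C\delta$. For small $\delta$, induction gives $x_r\le2C\delta/(1-\varrho)$ for all $r$. At the root, which has $d$ children, the same expansion gives $\ell=O(\sum_k|\ell_k|)$ unless the root is observed. The lemma follows. ∎

### 6.3. Proof of Theorem 2

We show that the tree process is the local law of an actual Ising model. The first moment computation is a variant of the one for graph covers (Vontobel, 2013).

Let $\eta>0$ be small and rational, and let $p\to\infty$ along suitable multiples. Divide $p$ vertices among the five classes in exact proportion. A vertex with color $a$ and profile $n$ receives $n_b$ half-edges of type $(a,b)$. Match the half-edges of type $(a,b)$ uniformly with those of type $(b,a)$. For fixed $g$, the probability that this colored configuration model has girth at least $g$ stays bounded away from zero (Bordenave and Caputo, 2015, Section 4).

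*Step 1: the first moment.* Consider spin configurations with means $x_0,x_+,x_-$ on the three classes of color $1$, and means $m_2,m_3$ on the other colors. Put $m_1=(1-2\eta)x_0+\eta x_++\eta x_-$ and $\theta=x_+-x_-$. The mean spin on half-edges of type $(a,b)$ is

$$\bar x_{ab}=m_a+\mathbf 1_{a=1}\,\eta\theta e_b/N_{1b}.$$

Suppose the spin pairs on edges of type $(a,b)$ have empirical law $q_{ab}$. By Stirling's formula, the expected total weight of such configurations is $e^{p\Theta+o(p)}$. Here $\Theta$ is the average of $S(x)+hx$ over the class means $x$, plus

$$\tfrac12\sum_{a,b}\pi_aN_{ab}\big(-\beta\,\mathbb E_{q_{ab}}[XX']-I_{q_{ab}}(X;X')\big).$$

Maximizing over $q_{ab}$ replaces the bracket by $\phi(\bar x_{ab},\bar x_{ba})$. Expand in $\eta\theta$. The linear term is $\pi_1\eta\theta\sum_be_b\,\partial_1\phi(m_1,m_b)$. Using Lemma 6(a,b) and $S''\le-1$, we get

$$\Theta\le\Psi(m^*)-c\|m-m^*\|^2-\tfrac14\pi_1\eta\theta^2+C\eta|\theta|\,\|m-m^*\|+C\eta^2\theta^2,$$

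where $c$ and $C$ do not depend on $\eta$. For small $\eta$, the quadratic form on the right is negative definite. Since $S$ is strictly concave, $\Theta$ has a unique maximizer, with value $\Psi(m^*)$. At this maximizer every class of color $a$ has mean $m_a^*$, and the $q_{ab}$ are the edge marginals of the tree process.

*Step 2: the local law.* Fix $r$. Call a pair $(G,x)$ *bad* if its empirical law of radius $r$ balls, marked with colors and spins, is more than $\epsilon/16$ from that of the tree process in total variation.

By Step 1, statistics outside a small neighborhood of the maximizer carry an exponentially small share of $\mathbb EZ$. Now fix the spins, and fix edge statistics inside this neighborhood. The matching is then generated by uniformly choosing which half-edges lead to each spin value, and uniformly matching the resulting types.

Exploring from a random vertex reproduces the tree process to depth $r$, with an error that vanishes as the neighborhood shrinks and $p$ grows. One transposition in these uniform choices changes a bounded number of balls. So by Azuma's inequality, a bad pair has exponentially small conditional probability. For some $c'>0$ and all large $p$, it follows that

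$$\mathbb E\sum_xe^{\mathcal E(x)}\mathbf 1\{(G,x)\text{ bad}\}\le e^{p(\Psi(m^*)-c')}.$$

We may increase $g$. Since $d\beta^2<1$, Lemma 2 with $m_i=m^*_{c_i}$ then gives $Z\ge e^{p(\Psi(m^*)-c'/2)}$ on every realization of girth at least $g$. Such realizations have probability bounded away from zero. Hence for large $p$ there is one on which $(G,X)$ is bad with Ising probability $o(1)$.

*Step 3: the error.* On this graph, Lemma 7 shows that every rule of radius $r$ has

$$\frac1p\sum_i\mathbb E(X_i-f_i)^2\ge1-\Big(\sum_a\pi_am_a^*\Big)^2-C\delta-\frac\epsilon4-o(1).$$

The posterior mean does at least as well as the fixed predictor $m^*_{c_i}$. The mean squared error of that predictor is at most $1-\|m^*\|^2+\epsilon/4+o(1)$. By (2.1),

$$\mathrm{Err}_\delta(f)\ge\operatorname{Var}_\pi(m^*)-C\delta-\frac\epsilon2-o(1)\ge\epsilon$$

for large $p$, once $\delta$ is small enough for Lemma 7 and $C\delta\le\epsilon/4$. This choice of $\delta$ does not depend on $r$ or $g$. ∎

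## 7. Answering Queries from Samples

The rule in Theorem 1 comes from a minimax argument. When training data are available, an explicit procedure does as well.

1. Learn the graph from $n$ IID samples.
2. Answer the query at $i$ with the average of $X_i$ over those training samples that agree with the evidence in $B_r(i)$.

**Theorem 3.** *In the setting of Theorem 1, let $r$ be the radius of $f$. Assume also that $|J_{ij}|\ge J_{\min}>0$ on all edges. There is a constant $C$, independent of $p$ and $\alpha$, such that if $n\ge C\log(2p/\alpha)$, then with probability at least $1-\alpha$ the procedure has error (2.1) at most $2\epsilon$. It runs in polynomial time.*

*Proof.* Suppose degrees, fields and interactions are bounded, and interactions are bounded away from zero. Then the algorithm of Bresler (2015) recovers the graph with probability $1-\alpha/2$, in polynomial time, from $O(\log(2p/\alpha))$ samples. It needs no correlation decay.

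The predictor $\mathbb E[X_i|Y_{B_r(i)}]$ is the best function of the evidence in the ball. Its error is thus at most $\mathrm{Err}_\delta(f)\le\epsilon$. There are $O(p)$ pairs consisting of a vertex and a partial assignment to its ball, and each such assignment has probability bounded below by a constant. By Hoeffding's inequality and a union bound, with probability $1-\alpha/2$ all the empirical conditional means are within $\sqrt\epsilon$ of the true ones. By orthogonality, this adds at most $\epsilon$ to the error. ∎

## 8. Discussion

We asked whether the evidence in a query can do the work of correlation decay in high girth models. For local inference at large degree, arbitrarily sparse random evidence can do so below $s_*/\sqrt d$, and cannot do so above it. The constant reflects a simple balance. Reversing the magnetization $u$ on a few vertices costs $\psi(u^2)+s^2(1-u^2)$ in Bethe value, in suitable units. A pattern that stays hidden from the evidence gains at most $2s$, the edge of the spectrum of the tree.

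The results have limitations. The observed set is random, and the error is averaged over the queried vertex. Theorem 1 gives no rates for the radius or the girth, and the constant is shown to be sharp only for large degree.

Theorem 2 concerns rules that see the nearby parameters and evidence. It does not exclude global polynomial time algorithms, although the conjecture of Kunisky and Yu (2024) suggests that the planted coloring is hard to find. It also does not apply to predictors trained on samples, since in our example the empirical means reveal the coloring. Whether the procedure of Section 7 remains accurate up to the Kesten–Stigum bound is open.
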